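# A sharp rate for local min–max schemes on random samples in approach-evasion differential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately an approach-evasion differential game in $\mathbb R^N$ can be solved from $n$ state samples by a Bellman recursion like that of the iGame algorithm. We allow any time step $h$ and any min–max rule for reading values between samples, provided that both are chosen independently of the game and the rule uses only samples within distance $O(h)$. Accuracy is measured in the worst case, over a fixed horizon, with a tolerance on the goal and constraint sets. On uniform random samples, the fixed point of such a scheme cannot be more accurate than order $n^{-2/(3N+1)}$. For control-affine Lipschitz dynamics with compact convex control sets, a new anytime algorithm attains this bound up to a logarithmic factor. The rule used by iGame is limited to order $n^{-1/(2N)}$. Under any other game-independent placement of the samples, accuracy $\varepsilon$ still requires at least order $\varepsilon^{-(3N/2-\sqrt N)}$ samples, even if local linear interpolation is allowed.

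## I. Introduction

An anytime algorithm improves its answer for as long as it runs, so its usefulness depends on how much each new sample buys. We study this question for approach-evasion differential games. One player, the angel, tries to reach a goal quickly without violating a state constraint. The other, the demon, opposes him. The value of such a game may be discontinuous.

Numerical methods replace the state space by a finite set of samples and iterate a Bellman operator. The state reached after one time step is rarely a sample, so every method needs a rule for reading the value there. Methods based on viscosity solutions average nearby values [3]. Methods based on viability theory take the minimum over a small ball [2].

Mueller, Zhu, Karaman and Frazzoli [1] combined the second rule with incremental random sampling in their iGame algorithm. Their analysis concerns asymptotic convergence and gives no rate in the number $n$ of samples. If the samples have dispersion $d$ and the time step is $h$, minimizing over a ball gives the angel an extra speed of order $d/h$. Balancing this against $h$ suggests an error of $\sqrt d$, roughly $n^{-1/(2N)}$. Yet the samples resolve the state space at scale roughly $n^{-1/N}$. We determine how much of this gap a better min–max rule can recover.

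*Contributions.* We consider schemes that are chosen independently of the game and read values only within distance $O(h)$. Accuracy is the worst-case, finite-horizon notion of Definition II.2.

1. On uniform random samples, the fixed point of every such min–max scheme has error at least of order $n^{-2/(3N+1)}$ (Theorem III.1). The rule may be designed after seeing the samples, and no consistency condition is imposed on it. The hard games have simple motion.
2. For arbitrarily placed samples, accuracy $\varepsilon$ requires at least order $\varepsilon^{-(3N/2-\sqrt N)}$ of them (Theorem III.2). This also holds for barycentric and multilinear interpolation.
3. The first bound is sharp up to a logarithmic factor, for control-affine Lipschitz dynamics with compact convex control sets (Theorem IV.1). It suffices to give the demon the same dilation as the angel. The resulting algorithm makes one sweep per new sample and starts from arbitrary values.

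Thus the best sample exponent for these min–max schemes on random samples is exactly $(3N+1)/2$. The iGame rule needs an exponent of at least $2N$ (Proposition III.1).

*Literature review.* The viability schemes of [2], and the later one-player algorithm iPolicy [6], come with asymptotic guarantees. For Lipschitz solutions of Hamilton–Jacobi equations, the classical error bound for monotone schemes is the square root of the mesh size [4]; see [5] for unstructured meshes. Better orders are known under regularity assumptions that our games do not satisfy.

The sample lower bounds in [7], for geometric roadmaps, and in [8], for reachable sets, have exponent equal to the dimension. Rate-distortion bounds for abstractions of autonomous discrete-time systems appear in [9]. We know of no earlier lower bound with exponent above $N$ for general min–max interpolation rules. We also know of no earlier min–max scheme shown to beat the square root of the dispersion for state-constrained games.

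Several of our tools are borrowed. The radial strategy in the lower bounds comes from Spencer's balancing game [10] and the curvature game of Kohn and Serfaty [11]. The chain estimate in Section VI-B is a variant of Dalal's bound on the number of convex layers of a random set [12]; see also [13]. Our new rule is the closing operator of mathematical morphology [14]. The lens estimate used to analyze it is familiar from set estimation [15]. The passage between discrete and continuous play follows the method of control with a guide [16].

## II. Problem formulation

### A. The game

Let $N\ge2$, $\mathcal X=[-1,1]^N$ and $\Omega=[-2,2]^N$. The state obeys
$$\dot x=f(x,u,w),$$
where the angel chooses $u\in U$ and the demon chooses $w\in W$.

**Assumption II.1.**

- (A1) The sets $U$ and $W$ are nonempty, compact and convex.
- (A2) $f(x,u,w)=f_0(x)+f_1(x)u+f_2(x)w$, where $f_0,f_1,f_2$ are bounded and Lipschitz on $\mathbb R^N$.

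A *simple-motion game of speed $M$* has $f=u+w$, with $U$ and $W$ contained in the ball of radius $M$ about the origin of $\mathbb R^N$. The fence escape game of [1] has dynamics of this type.

For a constraint set $K$ and a goal $G$, the value is
$$T^*(x;K,G)=\inf_\gamma\ \sup_{w(\cdot)}\ \inf\{t\ge0:\ x(t)\in G,\ x([0,t])\subseteq K\}.$$
Here $\gamma$ ranges over the angel's nonanticipating strategies and $w(\cdot)$ over measurable controls. The trajectory starts at $x$ and is driven by $(\gamma(w),w)$. The infimum of the empty set is $\infty$.

### B. Notation and sampled schemes

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, and $A^\varepsilon=A+\mathcal B(0,\varepsilon)$. The *dispersion* of a finite set $S$ is $\max_{x\in\mathcal X}\operatorname{dist}(x,S)$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition II.1.** A *scheme* consists of a finite set $S\subset\Omega$, a step $h>0$, and a *rule*
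$$I_y[v]=\max_{P\in\mathcal P_y}\ \min_{\mu\in P}\ \sum_{p\in S}\mu(p)v(p),\qquad y\in\mathbb R^N .$$
Each $\mathcal P_y$ is a nonempty finite family of nonempty finite sets of probability distributions on $S$. The scheme is

- *$\Lambda$-local* if, for $y\in\mathcal X$, all these distributions are supported in $\mathcal B(y,\Lambda h)$;
- *pure*, or *min–max*, if they are all point masses, in which case we regard each $P$ as a subset of $S$;
- *centered* if, for $y\in\mathcal X$, each $P\in\mathcal P_y$ contains a distribution with mean $y$.

Pure rules include nearest neighbors, minima over balls and medians. By conjunctive normal form, they include every nonconstant monotone way of deciding whether $y$ is winning from the set of winning samples. Barycentric and multilinear interpolation are centered.

Given $f$, $K$ and $G$, define an operator on functions $v:S\to[0,1]$ by
$$
Fv(s)=\begin{cases}1,&s\notin K,\\ 0,&s\in K\cap G,\\ 1-e^{-h}+e^{-h}\displaystyle\sup_{w\in W}\inf_{u\in U}I_{s+hf(s,u,w)}[v],&\text{otherwise.}\end{cases}\tag{1}
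$$
It is a monotone contraction. Let $v_S$ be its fixed point, and undo the Kružkov transform by setting $T_S(s;K,G)=-\log(1-v_S(s))$. Enlarging $K$ or $G$ can only decrease $T_S$. For a pure scheme and $s\in K\setminus G$,
$$T_S(s)=h+\max_w\ \min_u\ \max_{P\in\mathcal P_{s+hf(s,u,w)}}\ \min_{p\in P}T_S(p).\tag{2}$$

The *iGame rule* has $\mathcal P_y=\{S\cap\mathcal B(y,\alpha)\}$ for $y\in\mathcal X$, where $\alpha$ is at least twice the dispersion $d$. It is pure. With the parameters of [1] we have $\alpha=o(h)$, so it is eventually $1$-local. The operator of [1] also samples $U$, enlarges the goal by $O(h)$, and charges $h-d$ per step. We omit these adjustments.

### C. Accuracy

Since $T^*$ may jump, we allow a tolerance in the sets as well as in the time.

**Definition II.2.** A scheme is *$\varepsilon$-accurate* for given dynamics if its dispersion is at most $\varepsilon$ and the following hold for all $K,G\subseteq\mathcal X$ and $s\in S$.

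- (C1) If $T^*(s;K,G)\le1$, then $T_S(s;K^\varepsilon,G^\varepsilon)\le T^*(s;K,G)+\varepsilon$.
- (C2) If $T_S(s;K,G)\le1$, then $T^*(s;K^\varepsilon,G^\varepsilon)\le T_S(s;K,G)+\varepsilon$.

An $\varepsilon$-accurate scheme is $\varepsilon'$-accurate for every $\varepsilon'\ge\varepsilon$.

**Remark II.1.** Let $A^{-\varepsilon}=\{x:\mathcal B(x,\varepsilon)\subseteq A\}$. Accuracy gives
$$T^*(s;K^\varepsilon,G^\varepsilon)-\varepsilon\ \le\ T_S(s;K,G)\ \le\ T^*(s;K^{-\varepsilon},G^{-\varepsilon})+\varepsilon$$
whenever the right side is at most $1$. Within this horizon, the error in the value is therefore $O(\varepsilon)$ wherever the value responds in a Lipschitz way to enlarging and shrinking the sets.

## III. Lower bounds

### A. Statements

Fix $\Lambda\ge1$ and put $M_0=50\Lambda\sqrt N$. The constants in this section and its proofs depend only on $N$ and $\Lambda$. Let $S_n$ consist of the first $n$ terms of a sequence of independent uniform points of $\Omega$. All proofs are in the Appendix.

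**Theorem III.1.** There is $c>0$ such that, almost surely, the following holds for all large $n$. If a pure $\Lambda$-local scheme on $S_n$ is $\varepsilon$-accurate for every simple-motion game of speed $M_0$, then
$$\varepsilon\ge c\,n^{-2/(3N+1)}.$$
The step and the rule may depend on $S_n$ in any way.

The next theorem needs no randomness and also allows averaging.

**Theorem III.2.** Suppose that a $\Lambda$-local scheme, pure or centered, is $\varepsilon$-accurate for every simple-motion game of speed $M_0$. Then
$$|S|\ge c\,\varepsilon^{-Q_N},\qquad Q_N=N+\max_{1\le k\le N-1}\frac{k(N-k)}{2(k+1)}\ \ge\ \frac{3N}2-\sqrt N .$$

The iGame rule falls short of the rate in Theorem III.1 by a power of $n$, whatever its parameters.

**Proposition III.1.** Suppose that a scheme with $n$ samples and dispersion $d$ uses the iGame rule and is $\varepsilon$-accurate for every simple-motion game of speed $1$. Then $\varepsilon\ge c\sqrt d$, and hence $\varepsilon\ge c\,n^{-1/(2N)}$.

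### B. Discussion

The proof of Theorem III.1 tests the same rule on two games.

In the first game only the demon moves, and he must drift in a direction $\theta$ at a speed of order $\varepsilon$. Suppose that, at even one interior point, the rule lets him push the state backward by more than one step of this drift. He can then return to that point forever, and the computed value is infinite. So an accurate rule must let the angel avoid losing ground in any direction he names.

In the second game only the angel moves, at a speed of order $\varepsilon$, and he wants to leave a ball of radius of order $\varepsilon$. He always names the outward direction. Every jump to a new sample then increases his distance from the center. The true game lasts a time of order one, so the ball must contain an outward chain of order $1/\varepsilon$ samples. Among $m$ random points, such chains have length at most of order $m^{2/(N+1)}$. Taking $m\approx n\varepsilon^N$ gives the exponent $(3N+1)/2$.

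A designed sample set can contain long outward chains. For Theorem III.2 we therefore also let the angel move quickly along a subspace. Unless the samples are numerous, some subspace is badly aligned with them.

## IV. The balanced algorithm

### A. Algorithm statement

We let the demon displace the ball before the angel picks a sample from it. The *balanced rule* is
$$I^{S,h}_y[v]=\max_{z\in\mathcal B(y,h/2)}\ \ \min_{p\in S\cap\mathcal B(z,h/2)}v(p).\tag{3}$$
If a ball contains no sample, we use a sample nearest to its center. The dilation is now of the same order as the time step. Each player gains a speed of order one, and the two gains nearly cancel.

**Algorithm 1.** Start with any $v_1:S_1\to[0,1]$. For $n=2,3,\dots$:

1. Add a uniform point of $\Omega$ to $S_{n-1}$ to obtain $S_n$.
2. Set $h_n=C_0(\log n/n)^{2/(3N+1)}$.
3. For each $s\in S_n$, compute $v_n(s)$ from the right side of (1), with step $h_n$ and with the rule $I^{S_{n-1},h_n}$ applied to $v_{n-1}$.

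The output at iteration $n$ is $T_n=-\log(1-v_n)$.

### B. Performance analysis

**Theorem IV.1.** Suppose that Assumption II.1 holds and that $C_0$ is large enough in terms of $N$. There is a constant $C$ such that, almost surely, the following hold for all large $n$, with
$$\varepsilon=C\,(\log n/n)^{2/(3N+1)}.$$

- (P1) The balanced scheme with samples $S_n$ and step $h_n$ is pure, $1$-local and $\varepsilon$-accurate.
- (P2) Conditions (C1) and (C2) also hold with the output $T_n$ of Algorithm 1 in place of $T_S$, for all $K,G\subseteq\mathcal X$ and all initial values.

The constant $C$ and the threshold for $n$ depend on the dynamics only through bounds on $U$, $W$, the $f_i$ and their Lipschitz constants.

In particular, (P1) is uniform over the simple-motion games of speed $M_0$. It therefore matches Theorem III.1 up to the factor $(\log n)^{2/(3N+1)}$. In the plane the optimal power of $n$ is $-2/7$, while the iGame rule cannot do better than $-1/4$.

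**Remark IV.1.** These results count samples. Evaluating (3) costs more than taking a single minimum, and we claim no bound on running time. The lower bounds concern fixed points. They do not cover samples or rules tailored to the dynamics.

## V. Conclusions

For local, game-independent min–max schemes on uniform random samples, the best worst-case accuracy is $n^{-2/(3N+1)}$ up to a logarithmic factor. Balancing the dilation in iGame attains it. No game-independent placement of the samples, and no centered local rule, improves the leading term $3N/2$ of the sample exponent. It remains open whether the logarithm is necessary, and what the exact exponent is for designed samples.

## VI. Appendix

### A. Preliminary results for the lower bounds

In Sections VI-A to VI-C the scheme is $\Lambda$-local, pure or centered, and $\varepsilon$-accurate for all simple-motion games of speed $M_0$. By decreasing the constants $c$ in the statements, we may assume that $\varepsilon$ is small in terms of $N$ and $\Lambda$. Put
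$$\lambda=8\Lambda\varepsilon .$$

**Lemma VI.1.** We have $h\le3\varepsilon$. This needs only accuracy for games of speed $1$.

*Proof.* Take a sample $s$ with $|s|\le\varepsilon$. Let $U=\mathcal B(0,1)$, $W=\{0\}$ and $K=\mathcal X$, and let $G$ be a single point at distance $2\varepsilon$ from $s$. Then $T^*(s;K,G)=2\varepsilon$. Since $s\notin G^\varepsilon$, we have $T_S(s;K^\varepsilon,G^\varepsilon)\ge h$. Now apply (C1). ∎

The next lemma derives a pointwise property of the rule from the accuracy of its values.

**Lemma VI.2.** For every $y\in\mathcal B(0,1/2)$, every $P\in\mathcal P_y$ and every unit vector $\theta$, there is $\mu\in P$ with
$$\sum_p\mu(p)\,\theta\cdot(p-y)>-\lambda h .$$

*Proof.* For a centered scheme, take $\mu$ with mean $y$.

Suppose that the scheme is pure and that $\theta\cdot(y-p)\ge\lambda h$ for all $p\in P$. Consider the game with
$$U=\{0\},\qquad W=\operatorname{conv}\{(y-p)/h:\ p\in P\},$$
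$$K=\mathcal X,\qquad G=\{x\in\mathcal X:\ |x-y|\ge5\Lambda\varepsilon\}.$$
Locality gives $W\subseteq\mathcal B(0,\Lambda)$. Together with Lemma VI.1, it also gives $P\subseteq\mathcal B(y,3\Lambda\varepsilon)$.

Every $w\in W$ has $\theta\cdot w\ge\lambda$. So every trajectory from $p\in P$ satisfies
$$\theta\cdot(x(t)-y)\ge-3\Lambda\varepsilon+8\Lambda\varepsilon t .$$
It reaches $G$ by time $1$, before it can leave $\mathcal X$. By (C1), $T_S(p;K^\varepsilon,G^\varepsilon)$ is finite.

No point of $P$ lies in $G^\varepsilon$. In (2), at each $p\in P$, the demon may choose $w=(y-p)/h$ and then the set $P$. Hence $\min_PT_S\ge h+\min_PT_S$, which contradicts finiteness. ∎

The remaining test games have $W=\{0\}$ and $K=\mathcal X$. For these we define a *play* $s_0,s_1,\dots$ by repeating the following move.

1. At $s_j$ the angel chooses $u\in U$, which gives $y=s_j+hu$.
2. The demon chooses a set $P$ attaining the maximum in $I_y[v_S]$.
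3. The angel chooses $\mu\in P$, and $s_{j+1}$ is drawn from $\mu$.

The angel's choices may depend on the past. The play is frozen when it reaches $G$. Let $\tau$ be $h$ times the number of moves made until then.

**Lemma VI.3.** If the play stays in $\mathcal X$ and $T^*(s_0;\mathcal X^\varepsilon,G^\varepsilon)>2$, then $\mathbb E\tau>1$.

*Proof.* By (C2), $T_S(s_0;\mathcal X,G)>1$. Before the play reaches $G$, equation (1) and the demon's choice give
$$1-v_S(s_j)\ge e^{-h}\,\mathbb E\big[1-v_S(s_{j+1})\mid s_0,\dots,s_j\big].$$
Iterate this, using $v_S=0$ on $G$ and $v_S\le1$ elsewhere. We obtain $1-v_S(s_0)\ge\mathbb Ee^{-\tau}$. By Jensen's inequality, $T_S(s_0;\mathcal X,G)\le\mathbb E\tau$. ∎

### B. Proof for Theorem III.1

*Step 1: accuracy forces a long chain of samples.* Put $R=2\lambda$ and $J=\lfloor1/(3\varepsilon)\rfloor$. Take
$$U=\mathcal B(0,\lambda),\qquad G=\{x\in\mathcal X:\ |x|\ge3R\}.$$
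Since the dispersion is at most $\varepsilon$, there is a sample $s_0$ with $R\le|s_0|\le R+2\varepsilon$. Reaching $G^\varepsilon$ from $s_0$ takes time at least $(2R-3\varepsilon)/\lambda>2$.

At $s_j$, let the angel put $\theta=s_j/|s_j|$, choose $u=\lambda\theta$, and pick the sample given by Lemma VI.2. Then $\theta\cdot(s_{j+1}-s_j)>0$. Each move has length $O(\varepsilon)$, so all points involved lie in $\mathcal B(0,1/2)$.

The play is deterministic, so Lemmas VI.1 and VI.3 give $\tau>1\ge Jh$. Thus $S$ contains points $s_0,\dots,s_J$ with
$$R\le|s_j|\le3R\quad(0\le j\le J),\qquad s_j\cdot(s_{j+1}-s_j)>0\quad(0\le j<J).\tag{4}$$
This condition involves only $S$ and $\varepsilon$. It does not involve the step or the rule.

*Step 2: random samples contain no such chain.* For a chain satisfying (4), put
$$q_j=|s_{j+1}|^2-|s_j|^2=|s_{j+1}-s_j|^2+2s_j\cdot(s_{j+1}-s_j).\tag{5}$$
Then $q_j>0$, so the points are distinct, and $\sum_jq_j\le8R^2$.

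Let $a_j=\lceil q_jJ/R^2\rceil$. These are $J$ positive integers with sum at most $9J$. There are at most $2^{9J}$ such sequences. Each has $\prod_ja_j\le9^J$, by the arithmetic–geometric mean inequality.

Fix such a sequence and an ordered list of $J+1$ distinct sample indices. Given $s_j$, put $q=a_jR^2/J$. By (4) and (5), the point $s_{j+1}$ must lie in a box with one side $q/(2R)$, parallel to $s_j$, and $N-1$ sides $2\sqrt q$. A uniform point of $\Omega$ falls in this box with probability at most
$$q^{(N+1)/2}/R=(a_j/J)^{(N+1)/2}R^N .$$
Multiply these conditional probabilities and take a union bound. The probability that $S_n$ contains a chain (4) is at most
$$n^{J+1}\,2^{9J}\,(9/J)^{J(N+1)/2}R^{NJ}\ \le\ n\big(Cn\,\varepsilon^{(3N+1)/2}\big)^J .$$

Take $\varepsilon=\varepsilon_n=c\,n^{-2/(3N+1)}$, with $c$ so small that the expression in parentheses is at most $1/2$. The resulting bound $n2^{-J}$ is summable in $n$. By the Borel–Cantelli lemma, almost surely for all large $n$, no pure $\Lambda$-local scheme on $S_n$ is $\varepsilon_n$-accurate for all the test games. By monotonicity of accuracy, the same holds for every $\varepsilon\le\varepsilon_n$. ∎

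**Remark VI.1.** Step 1 applies to any sample set. If distinct samples are at least $\delta$ apart, then (5) gives $J\delta^2\le8R^2$, so $\varepsilon\ge c\,\delta^{2/3}$. Thus on a regular grid of $n$ points in $\Omega$, pure local schemes have $\varepsilon\ge c\,n^{-2/(3N)}$.

### C. Proof for Theorem III.2

Fix $1\le k\le N-1$ and a point $o\in\mathcal B(0,1/4)$. Put
$$L=12\Lambda\sqrt N,\qquad R=4\lambda,\qquad B_o=\mathcal B(o,\,4L\varepsilon+2R).$$
We will bound the number of samples in $B_o$ from below.

Let $V$ be any $k$-dimensional subspace, with orthonormal basis $e_1,\dots,e_k$. Let $\sigma$ and $\pi$ be the orthogonal projections onto $V$ and $V^\perp$. Take
$$U=\{u:\ |\sigma u|\le4L,\ |\pi u|\le\lambda\},\qquad G=\{x\in\mathcal X:\ |\pi(x-o)|\ge R\}.$$
This game has speed at most $M_0$. Start from a sample $s_0$ within $\varepsilon$ of $o$. Reaching $G^\varepsilon$ takes time at least $(R-2\varepsilon)/\lambda>2$.

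*Step 1: the angel's strategy.* Divide the play into *blocks* of $\lceil\varepsilon/h\rceil$ moves. By Lemma VI.1, each block lasts between $\varepsilon$ and $4\varepsilon$. Group the blocks into *rounds* of $k+1$ blocks. The blocks of each round have the successive targets
$$g_0=0,\quad g_1=L\varepsilon e_1,\quad\dots,\quad g_k=L\varepsilon e_k .$$

At the start of a block, with current sample $s$, the angel fixes a unit vector $\theta\in V^\perp$ in the direction of $\pi(s-o)$. If $\pi(s-o)=0$, any unit vector of $V^\perp$ will do. Let $g$ be the target of the block. At each sample $s$ of the block he chooses

- $\pi u=\lambda\theta$;
- $\sigma u=(g-\sigma(s-o))/h$, shortened to length $4L$ if it is longer;
- the distribution $\mu$ given by Lemma VI.2.

By locality, one move changes $D=|\sigma(s-o)-g|$ to at most
$$\max(D-4Lh,0)+\Lambda h\le\max(D-3Lh,\Lambda h).$$
So a complete block that starts with $D\le3L\varepsilon$ ends with $D\le3\Lambda\varepsilon$. The next block then starts with $D\le3\Lambda\varepsilon+2L\varepsilon\le3L\varepsilon$. By induction these bounds hold for every block, and $|\sigma(s-o)|\le4L\varepsilon$ throughout.

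Also $|\pi(s-o)|\le R+(\lambda+\Lambda)h\le2R$ throughout. Hence the play stays in $B_o$, all points $y$ lie in $\mathcal B(0,1/2)$, and Lemma VI.3 gives $\mathbb E\tau>1$.

*Step 2: some round is nearly parallel to $V$.* Let $\xi_i$ be the value of $\pi(s-o)$ after $i$ blocks, for the frozen play. At each move, the conditional mean of the increment of $\theta\cdot s$ is nonnegative. Since $\theta$ is fixed within a block and points along $\xi_i$, we get $\mathbb E[\xi_i\cdot(\xi_{i+1}-\xi_i)]\ge0$. Expanding $|\xi_{i+1}|^2$ and summing gives
$$\sum_i\mathbb E|\xi_{i+1}-\xi_i|^2\le4R^2.\tag{6}$$

Put $\eta^2=32(k+1)\varepsilon R^2$, so that $\eta\le C\varepsilon^{3/2}$. Suppose that every completed round contributes more than $\eta^2$ to $\sum_i|\xi_{i+1}-\xi_i|^2$. By (6), the expected number of completed rounds is at most $4R^2/\eta^2$. Then
$$\mathbb E\tau\le4(k+1)\varepsilon\,(1+4R^2/\eta^2)=4(k+1)\varepsilon+\tfrac12<1,$$
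a contradiction.

So in some play a completed round contributes at most $\eta^2$. Let $p_0,\dots,p_k\in S\cap B_o$ be the samples at the ends of its blocks, and put $\Delta_i=p_i-p_0$. Then
$$|\sigma\Delta_i-L\varepsilon e_i|\le6\Lambda\varepsilon,\qquad|\pi\Delta_i|\le k\eta\qquad(1\le i\le k).\tag{7}$$

*Step 3: counting subspaces.* By (7), the matrix with columns $\sigma\Delta_i$ has least singular value at least $L\varepsilon-6\Lambda\varepsilon\sqrt k\ge L\varepsilon/2$. So the $\Delta_i$ are linearly independent. Moreover, each unit vector $e\in V$ can be written as $\sum_ia_i\sigma\Delta_i$ with $|a|\le2/(L\varepsilon)$. Therefore
$$\Big|e-\sum_ia_i\Delta_i\Big|\le C\eta/\varepsilon\le C\sqrt\varepsilon .$$

Thus every $k$-dimensional subspace $V$ is within angle $C\sqrt\varepsilon$ of a $k$-dimensional subspace determined by $k+1$ samples in $B_o$. The Grassmannian is a compact manifold of dimension $k(N-k)$, so covering it takes at least $c\,r^{-k(N-k)}$ balls of radius $r$. Hence
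$$|S\cap B_o|^{k+1}\ge c\,\varepsilon^{-k(N-k)/2}.$$

There are at least $c\,\varepsilon^{-N}$ disjoint balls $B_o$ with $o\in\mathcal B(0,1/4)$. Summing over them and choosing the best $k$ gives $|S|\ge c\,\varepsilon^{-Q_N}$. Finally, for $k=\lfloor\sqrt N\rfloor$,
$$\frac{k(N-k)}{k+1}=N-k-\frac{N-k}{k+1}\ge N-2\sqrt N .$$
This gives the stated bound on $Q_N$. ∎

### D. Proof for Proposition III.1

We have $d\le\varepsilon$, and we may assume that $\varepsilon$ is small. Take a sample $s$ with $|s|\le\varepsilon$. Let $U=W=\{0\}$, $K=\mathcal X$ and $G=\{x\in\mathcal X:|x-s|\ge3\varepsilon\}$. The true state never reaches $G^\varepsilon$, so (C2) gives $T_S(s;K,G)>1$.

Draw a segment of length $4\varepsilon$ from $s$. The balls $\mathcal B(p,d)$, $p\in S$, that meet the segment cover it. Their intersection graph therefore contains a path from $\mathcal B(s,d)$ to a ball containing the far endpoint. Take a shortest such path. The balls in its even positions are disjoint and lie within $2d$ of the segment. Comparing volumes, the path has at most $C\varepsilon/d$ edges.

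Consecutive centers on the path are at most $2d\le\alpha$ apart, and the last center is in $G$. By (2) and Lemma VI.1,
$$1<T_S(s;K,G)\le Ch\varepsilon/d\le C\varepsilon^2/d .$$
Finally, $d\ge c\,n^{-1/N}$, because $n$ balls of radius $d$ cover $\mathcal X$. ∎

### E. Preliminary results for Theorem IV.1

From here on, constants may depend on the bounds listed in Theorem IV.1. Call $S$ *$h$-fine* if $\mathcal B(z,h/2)\cap\mathcal B(z',h/2)$ contains a sample whenever $z,z'\in[-3/2,3/2]^N$ and $|z-z'|\le h-h^2$.

**Lemma VI.4.** If $C_0$ is large in terms of $N$, then almost surely $S_{n-1}$ is $h_n$-fine for all large $n$.

*Proof.* Write $h=h_n$, which is small. Round $z$ and $z'$ to a cubic grid of covering radius $h^2/8$, and reduce the radius of both balls to $r=h/2-h^2/8$. The new intersection lies in the old one, and hence in $\Omega$.

The new centers are at most $2r-h^2/2$ apart. So the new intersection contains a double cone with axis of length $h^2/2$ and base radius
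$$\sqrt{r^2-(r-h^2/4)^2}\ge c\,h^{3/2}.$$
Its volume is therefore at least $c\,h^{(3N+1)/2}$.

There are at most $Ch^{-4N}\le Cn^3$ rounded pairs. The probability that one of their intersections misses $S_{n-1}$ is at most $Cn^3\exp(-c\,nh^{(3N+1)/2})$. All constants here depend only on $N$, so this is $O(n^{-2})$ for large $C_0$. Apply the Borel–Cantelli lemma. ∎

The next estimate is standard.

**Lemma VI.5.** Let $x$ and $\tilde x$ start at the same point, with controls $(u,w)$ and $(\tilde u,\tilde w)$. Let $\bar t\le3$. If
$$\Big|\int_0^t(u-\tilde u)\Big|+\Big|\int_0^t(w-\tilde w)\Big|\le\delta\qquad(0\le t\le\bar t),$$
then $|x-\tilde x|\le C\delta$ on $[0,\bar t]$.

*Proof.* By (A2),
$$x(t)-\tilde x(t)=\int_0^t\big[f(x,\tilde u,\tilde w)-f(\tilde x,\tilde u,\tilde w)\big]+\int_0^tf_1(x)(u-\tilde u)+\int_0^tf_2(x)(w-\tilde w).$$
The maps $t\mapsto f_i(x(t))$ are bounded and Lipschitz. Integration by parts therefore bounds the last two integrals by $C\delta$. Gronwall's inequality finishes the proof. ∎

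To treat (P1) and (P2) together, we use a *discrete game* with varying steps. Let $h$ be small. Move $j$ has a step $\delta_j\in[h,2h]$ and a $\delta_j$-fine sample set. Put $\rho_j=\delta_j/2$ and $t_j=\sum_{i<j}\delta_i$. At the current sample $s_j$:

1. The demon chooses $w_j$, and then the angel chooses $u_j$. Put $y_j=s_j+\delta_jf(s_j,u_j,w_j)$.
2. The demon chooses a center $z_j\in\mathcal B(y_j,\rho_j)$.
3. The angel chooses a sample $s_{j+1}\in\mathcal B(z_j,\rho_j)$.

Let $\bar x$ be the exact trajectory from $s_0$ with controls $(u_j,w_j)$ on $[t_j,t_{j+1})$. The key property of the balanced rule is that either player alone can keep the samples near $\bar x$.

**Lemma VI.6.** However the controls are chosen, the demon can ensure by his choice of centers that
$$|s_j-\bar x(t_j)|\le Ch\qquad\text{whenever }t_j\le2.\tag{8}$$
The angel can ensure the same by his choice of samples, provided that $s_0,\dots,s_{j-1}\in[-5/4,5/4]^N$. Both players use only the choices already made.

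*Proof.* Write $\bar x_j=\bar x(t_j)$ and $E_j=|s_j-\bar x_j|$. Since $f$ is bounded and Lipschitz in $x$,
$$y_j-\bar x_{j+1}=s_j-\bar x_j+\zeta_j,\qquad|\zeta_j|\le Ch(E_j+h).$$

The demon takes
$$z_j=y_j-\frac{\rho_j}{\max(E_j,\rho_j)}\,(s_j-\bar x_j).$$
Then $|z_j-\bar x_{j+1}|\le\max(E_j-\rho_j,0)+|\zeta_j|$. Whichever sample the angel picks,
$$E_{j+1}\le\max(E_j,\rho_j)+|\zeta_j| .$$

The angel, facing an arbitrary center $z_j$, has $|z_j-\bar x_{j+1}|\le E_j+|\zeta_j|+\rho_j$. Let $z'$ be the point of the segment from $z_j$ to $\bar x_{j+1}$ whose distance from $z_j$ is
$$\min\big(|z_j-\bar x_{j+1}|,\ 2\rho_j-\delta_j^2\big).$$
Both $z_j$ and $z'$ are within $Ch$ of $s_j$, so they lie in $[-3/2,3/2]^N$. By fineness, he can pick a sample in $\mathcal B(z_j,\rho_j)\cap\mathcal B(z',\rho_j)$. This gives
$$E_{j+1}\le\rho_j+|z'-\bar x_{j+1}|\le\max\big(\rho_j,\ E_j+|\zeta_j|+\delta_j^2\big).$$

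In both cases $r_j=\max(E_j,h)$ satisfies $r_0=h$ and $r_{j+1}\le(1+Ch)r_j$. Since $t_j\le2$ implies $j\le2/h$, we obtain (8). ∎

### F. Proof for Theorem IV.1

Work on the event of Lemma VI.4, take $n$ large, and put $h=h_n$. Fineness with $z=z'$ shows that the dispersion of $S_n$ is at most $h/2$, and that the balls in (3) contain samples when $y$ is near $\mathcal X$. So the balanced scheme is pure and $1$-local. Let $\varepsilon=C_1h$, with $C_1$ large compared with the constants below.

*Reduction to the discrete game.* For (P1), let $T=T_{S_n}$, and use the step $h$ and the samples $S_n$ at every move. For (P2), let $T=T_n$, and use the step $h_{n-j}$ and the samples $S_{n-j-1}$ at move $j$. For $j\le n/2$ these steps lie in $[h,2h]$, the sample sets have the required fineness, and the steps sum to more than $3$.

In both cases, unroll the recursion (2) until the elapsed time exceeds $2$. The values remaining at that point are nonnegative. So for $t\le2$, we have $T(s_0)\le t$ exactly when the angel can force the discrete game into the goal by time $t$, with every visited sample in the constraint set. In particular, this condition does not depend on the initial values of Algorithm 1.

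*Proof of (C1).* Suppose that $T^*=T^*(s_0;K,G)\le1$. Choose a strategy $\gamma$ that, against every $w$, reaches $G$ by time $T^*+h$ while staying in $K$.

In the discrete game, the angel regards the demon's choices $w_j$ as a piecewise constant control $w$. He takes $u_j$ to be the average of $\gamma(w)$ over $[t_j,t_{j+1}]$. This average lies in $U$ by (A1). It depends only on $w_0,\dots,w_j$, because $\gamma$ is nonanticipating. He picks his samples as in Lemma VI.6.

Consider any resulting play, and extend $w$ arbitrarily if the play stops. Let $x$ be the trajectory driven by $(\gamma(w),w)$. There is $t^*\le T^*+h$ with $x(t^*)\in G$ and $x([0,t^*])\subseteq K$. By Lemma VI.5, $|x-\bar x|\le Ch$ while the play lasts, up to time $2$.

By induction on $j$, Lemma VI.6 gives $|s_j-x(t_j)|\le Ch$ for all visited samples with $t_j\le t^*$. Indeed, this bound keeps the earlier samples in $K^\varepsilon\subseteq[-5/4,5/4]^N$, as the lemma requires. So the play cannot be lost by time $t^*$. Unless it is won earlier, it reaches the last index $j$ with $t_j\le t^*$. There $|s_j-x(t^*)|\le Ch$, so $s_j\in G^\varepsilon$. Hence
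$$T(s_0;K^\varepsilon,G^\varepsilon)\le T^*+h .$$

*Proof of (C2).* Suppose that $T(s_0;K,G)\le1$, and fix a discrete strategy of the angel that wins by that time. In the continuous game, the angel simulates a discrete play as follows.

At time $t_{j+1}$ he computes the average $w_j\in W$ of the demon's control over $[t_j,t_{j+1}]$. His discrete strategy answers with $u_j$. He then chooses the center $z_j$ on the demon's behalf, as in Lemma VI.6, and his discrete strategy answers with $s_{j+1}$.

He applies $u_j$ during $[t_j+2h,\ t_{j+1}+2h)$, and a fixed control at all other times. This strategy is nonanticipating, because $t_{j+1}\le t_j+2h$.

The simulated play stays in $K$ and reaches $G$ at some time $t_J\le T(s_0;K,G)$. On $[0,t_J]$, averaging $w$ and delaying $u$ change their integrals by at most $Ch$. By Lemmas VI.5 and VI.6, the actual state at each time $t_j\le t_J$ is within $Ch$ of $s_j$. Since $f$ is bounded, the actual state stays in $K^\varepsilon$ on $[0,t_J]$ and lies in $G^\varepsilon$ at time $t_J$. Hence
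$$T^*(s_0;K^\varepsilon,G^\varepsilon)\le T(s_0;K,G).$$
This proves (P1) and (P2). ∎
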